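\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\clingodl}{\textit{clingo}{\small\textnormal{[\textsc{dl}]}}}
\newcommand{\HTB}{\ensuremath{\mathrm{HT}_{\!b}}}
\newcommand{\DC}{\textit{dc}}
\newcommand{\F}{\ensuremath{\mathcal{F}}}
\newcommand{\R}{\ensuremath{\mathcal{R}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\dom}[1]{\mathit{dom}(#1)}
\newcommand{\df}[1]{\mathit{def}(#1)}

\title{Unfounded Sets for Answer Set Programming with Difference Constraints:
A Dichotomy for Founded Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The founded semantics for Answer Set Programming with difference constraints
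demands a justification for the value of every integer variable.
We ask when its models can be recognized by the absence of unfounded sets,
that is, sets of variables that can be made undefined or lowered by one.
We start from programs whose positive bodies test only propositional atoms and definedness,
and add the instances of an arbitrary set \F\ of formulas
over propositional atoms and difference constraints.
We characterize the sets \F\ for which unfounded sets suffice.
When the formulas in \F\ have boundedly many atoms, we also prove a dichotomy.
Under four explicit closure conditions,
founded models can be checked in polynomial time,
and \clingodl\ can compute them via a translation of at most quadratic size.
In every other case, checking is coNP-complete and existence is $\Sigma_2^p$-complete.
Thus, unless $\mathrm{P}=\mathrm{NP}$,
checking is tractable for such an \F\ only if unfounded sets suffice.
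\end{abstract}

\section{Introduction}\label{sec:introduction}

Difference constraints let Answer Set Programming (ASP) handle integer quantities
without grounding their domains, as in the system \clingodl~\cite{janhunen17}.
Cabalar et al.~\cite{cabalar26} describe this system in a many-sorted version of the
Bound-founded Logic of Here-and-There (\HTB;~\cite{cabalar19}),
where, as in~\cite{aziz13}, a variable is no larger than the rules require.
They also propose a new semantics, that of \emph{founded models},
in which difference constraints in rule bodies need a justification as well.
For the semantics of \clingodl, they show how to remove all difference constraints from bodies.
They give no such translation for founded models.

In ordinary ASP, a model is stable exactly if it contains no non-empty
\emph{unfounded set}~\cite{vangelder91,leone97}.
For integer variables, the natural counterpart is a set of variables
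that can be lowered together by one.
In this paper, we ask for which kinds of rules such sets characterize founded models,
and whether efficient checking is possible when they do not.

To see what can go wrong, consider two unit tasks with start times $x$ and $y$,
and an origin $o$:
\begin{align*}
  o+1\le x \qquad\qquad o\le y \qquad\qquad x+1\le y \gets x\le y
\end{align*}
The model with $(o,x,y)=(0,1,2)$ is not founded,
because lowering $y$ to $0$ falsifies the body of the last rule.
Yet no non-empty set of variables can be lowered by one.
Whether such jumps occur depends on small details of the rules.
Consider the following formulas,
each conjoined with facts stating that its variables are defined:
\begin{align*}
  r_1&:\ x\le y\gets y\le z &
  r_2&:\ x\le y\gets z\le x &
  r_3&:\ x\le y\gets x\le z \\
  r_4&:\ x\le y\gets y\le z,\ z\le y &
  r_5&:\ x\le y\vee z\le y
\end{align*}
When instances of these formulas are added to programs
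whose positive bodies do not compare variables, our results give the following picture.
\begin{center}
\begin{tabular}{lll}
  admitted formulas & unfounded sets suffice & checking founded models\\\hline
  $\{r_1\}$, $\{r_2\}$, $\{r_1,r_4\}$, $\{r_1,r_5\}$ & yes & polynomial\\
  $\{r_4,r_5\}$ & yes & coNP-complete\\
  $\{r_3\}$, $\{r_1,r_2\}$ & no & coNP-complete
\end{tabular}
\end{center}
We place every set of formulas with boundedly many atoms per formula
in one of these three rows.
In particular, there is no fourth row unless $\mathrm{P}=\mathrm{NP}$:
one theory in which unfounded sets fail is enough to make checking coNP-hard.
For the first row, we translate theories into programs for \clingodl.
For the other two, no polynomial-time translation exists unless $\mathrm{NP}=\mathrm{coNP}$.

The closest earlier classifications concern finite domains.
They cover minimal model checking over two~\cite{kirousis03} and three~\cite{nordh04} values,
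and stable models with generalized propositional atoms,
where convexity marks the boundary~\cite{alviano13}.
Over infinite ordered domains, the complexity of \emph{satisfiability} has been classified
for finite constraint languages definable in
$(\mathbb{Q},<)$~\cite{bodirsky10} and $(\Z,<)$~\cite{bodirsky18}.
That boundary differs from ours.
For instance, $r_4$ and the fact $y+1\le x$ express $y\ne z$,
so satisfiability of $r_4$ with difference constraints includes graph coloring,
while checking founded models is polynomial.
We do borrow from Bodirsky and K\'ara~\cite{bodirsky10} the idea of studying
the set of extremal entries of a tuple and its behavior under union and intersection.
That unit steps certify optimality under suitable convexity assumptions is familiar
from discrete convex analysis~\cite{murota03}.
Our main technical contribution goes in the converse direction.

Section~\ref{sec:founded} recalls founded models.
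Section~\ref{sec:unfounded} defines unfounded sets, states the two main theorems,
and derives the table.
Section~\ref{sec:tractable} gives the algorithm and the translation,
and Section~\ref{sec:hard} proves the converses.
Section~\ref{sec:conclusion} sums up and discusses the scope of the results.

\section{Founded models}\label{sec:founded}

\paragraph{Syntax.}
Variables are propositional or integer.
An \emph{atom} is a propositional variable or a \emph{\DC-atom} $x-y\le d$,
with integer variables $x,y$ and a constant $d\in\Z$ written in binary.
We rearrange such inequalities freely.
The complement $\overline{c}$ of $c=(x-y\le d)$ is $y-x\le -d-1$.
We write $\df{x}$ for $x-x\le 0$ if $x$ is an integer variable,
and for $x$ itself if $x$ is propositional.
Formulas are built from atoms and $\bot$ with $\wedge$, $\vee$, and $\to$,
where $\neg\varphi$ is $\varphi\to\bot$.
A \emph{theory} is a finite set of formulas.

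A \emph{rule} $a\gets b_1,\dots,b_n$ stands for $b_1\wedge\dots\wedge b_n\to a$,
where $a$ is an atom or $\bot$ and each $b_i$ is an atom under zero, one, or two negations.
The \emph{choice rule} for $p$ is $p\gets\neg\neg p$.
A rule is \emph{basic} if every unnegated atom in its body has the form $\df{x}$.
A program is \emph{head-only} if its bodies contain no \DC-atoms; its rules are then basic.

Let \F\ be a set of formulas.
An \emph{instance} of a formula results from replacing variables by variables of the same sort,
not necessarily injectively.
An \emph{\F-theory} consists of basic rules and instances of members of \F.
We call \F\ \emph{bounded} if there is a bound on the number of atoms in its members.
Examples are finite sets,
and sets obtained from finitely many formulas by letting their constants vary.

\paragraph{Semantics.}
A \emph{valuation} $t$ is a finite partial function
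that maps propositional variables to $\mathbf{t}$ and integer variables to integers.
We let $I(t)$ be the set of integer variables in $\dom{t}$,
and $t|_D$ the restriction of $t$ to $D$.
An atom is \emph{true under} $t$ if its variables are defined and,
for a \DC-atom, the inequality holds.
We write $h\le t$ if $\dom{h}\subseteq\dom{t}$ and $h(x)\le t(x)$ for all $x\in I(h)$.

A pair $\tuple{h,t}$ satisfies an atom if the atom is true under both $h$ and $t$.
The clauses for $\bot$, $\wedge$, and $\vee$ are the usual ones, and
$\tuple{h,t}\models\varphi\to\psi$ if, for both $v\in\{h,t\}$,
$\tuple{v,t}\models\varphi$ implies $\tuple{v,t}\models\psi$.
We call $t$ a \emph{model} of $\Gamma$ if $\tuple{t,t}\models\Gamma$.
A \emph{witness against} a non-negative model $t$ is a non-negative valuation $h\le t$
with $h\ne t$ and $\tuple{h,t}\models\Gamma$.
A \emph{founded model} is a non-negative model without a witness against it.
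This is the definition of~\cite{cabalar26}, applied to theories:
founded models are the stable models in \HTB\ of $\Gamma$
together with the non-negativity axioms.

The \emph{\clingodl-stable models} of a head-only program are obtained in two steps.
One takes a stable model of the rules without \DC-atoms,
and extends it by the least non-negative solution, if there is one,
of the \DC-atoms heading rules with a true body.
These are also its founded models~\cite{cabalar26}.

It is convenient to apply the satisfaction clauses to all pairs with
$\dom{h}\subseteq\dom{t}$, even if $h\not\le t$.
By induction, whether $\tuple{h,t}\models\varphi$ depends only on
which atoms of $\varphi$ are true under $t$, and which of these are true under $h$.
This gives \emph{shift invariance}:
satisfaction is unchanged if we add one constant to all integer values of $h$
and another to all those of $t$.
It also bounds the size of founded models.

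\begin{lemma}\label{lem:least}
  Let $t$ be a founded model of $\Gamma$.
  Then, $t$ defines only variables of $\Gamma$, and on $I(t)$ it is the least non-negative solution
  of the \DC-atoms of $\Gamma$ that are true under $t$.
  Its values are at most the sum of the absolute values of the constants in $\Gamma$.
\end{lemma}
\begin{proof}
  Solutions of difference constraints are closed under pointwise minimum,
  so the least non-negative solution exists.
  Replacing the integer values of $t$ by this solution,
  or deleting a variable that does not occur in $\Gamma$,
  falsifies no atom of $\Gamma$.
  A proper change of either kind would thus give a witness.
  Each value of the least solution is the weight of a simple path in the constraint graph.
\end{proof}

\section{Unfounded sets}\label{sec:unfounded}

For $\delta\in\Z^{I(t)}$, let $t-\delta$ be the valuation
that subtracts $\delta$ from the integer values of $t$ and keeps its propositional part.
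We write $\one_U$ for the characteristic vector of $U$.
Given a non-negative model $t$ of $\Gamma$,
we call a non-empty set $U\subseteq\dom{t}$ \emph{unfounded} if it is
\begin{enumerate}
  \item \emph{removable}: $t|_{\dom{t}\setminus U}$ is a witness against $t$, or
  \item \emph{lowerable}: $U\subseteq I(t)$ and $t-\one_U$ is a witness against $t$.
\end{enumerate}
For propositional programs, these are the usual non-empty unfounded subsets of a model.
We say that \emph{unfounded sets suffice for} \F\ if every non-negative model of an \F-theory
is founded or has an unfounded set.

For a formula $\varphi$ and a model $t$ over its variables,
we define the \emph{drop relation}
\begin{align*}
  \Delta(\varphi,t)=\{\delta\in\Z^{I(t)}\mid\tuple{t-\delta,t}\models\varphi\}\,.
\end{align*}
It is invariant under adding a constant to all entries, and it contains all constant vectors.
The \emph{spread} of a vector $\delta$ is $\max\delta-\min\delta$.
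We use two ways of flattening a vector:
\begin{align*}
  \delta^\top=\one_{\{x\,\mid\,\delta_x=\max\delta\}}
  \qquad\text{and}\qquad
  \delta^\bot=\one_{\{x\,\mid\,\delta_x>\min\delta\}}\,.
\end{align*}
In the following conditions, $\varphi$ ranges over \F\
and $t$ over the models of $\varphi$ that define only variables of~$\varphi$.
\begin{itemize}
  \item[(A)] If $\dom{h}\subseteq\dom{t}$ and $\tuple{h,t}\models\varphi$,
        then $\tuple{t|_{\dom{h}},t}\models\varphi$.
  \item[(B)] All relations $\Delta(\varphi,t)$ are closed under $\delta\mapsto\delta^\top$,
        or all are closed under $\delta\mapsto\delta^\bot$.
  \item[(C)] All families $\{D\subseteq\dom{t}\mid\tuple{t|_D,t}\models\varphi\}$
        are closed under intersection.
  \item[(D)] All families $\{U\subseteq I(t)\mid\one_U\in\Delta(\varphi,t)\}$
        are closed under union, or all are closed under intersection.
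\end{itemize}
For finite \F, these conditions are decidable:
after a case distinction on domains, each is a sentence of Presburger arithmetic.
Our main results are as follows.

\begin{theorem}\label{thm:unfounded}
  Let \F\ be a set of formulas.

  Then, unfounded sets suffice for \F\ iff \F\ satisfies \textup{(A)} and \textup{(B)}.
\end{theorem}

\emph{Checking} is the problem of deciding whether a given valuation
is a founded model of a given \F-theory.
\emph{Existence} asks whether a given \F-theory has a founded model.
In both problems, the input theory is promised to be an \F-theory.

\begin{theorem}\label{thm:dichotomy}
  Let \F\ be a bounded set of formulas.
  \begin{enumerate}
    \item If \F\ satisfies \textup{(A)--(D)},
          then checking is in $\mathrm{P}$ and existence is $\mathrm{NP}$-complete.
    \item Otherwise, checking is $\mathrm{coNP}$-complete and existence is $\Sigma_2^p$-complete.
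  \end{enumerate}
\end{theorem}

Let us derive the table of Section~\ref{sec:introduction}.
Conditions (A) and (C) are trivial there, since all variables must be defined.
The \emph{slack} of an atom $x-y\le d$ that is true under $t$ is $s=d-t(x)+t(y)\ge0$.
The atom stays true under $t-\delta$ iff $\delta_y\le\delta_x+s$.
A rule whose body is false under $t$ imposes no condition on~$\delta$.
Otherwise, writing $s$ and $s'$ for the slacks of head and body, we get these drop relations:
\begin{align*}
  r_1&:\ \delta_y\le\delta_x+s\ \text{ or }\ \delta_z>\delta_y+s' &
  r_2&:\ \delta_y\le\delta_x+s\ \text{ or }\ \delta_x>\delta_z+s' \\
  r_3&:\ \delta_y\le\delta_x+s\ \text{ or }\ \delta_z>\delta_x+s' &
  r_4&:\ \delta_y\le\delta_x+s\ \text{ or }\ \delta_y\ne\delta_z
\end{align*}
A vector $\one_U$ violates the first disjunct only if $s=0$, $y\in U$, and $x\notin U$.
Below, we list entries in the order $x,y,z$.
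\begin{itemize}
  \item For $r_1$, the second disjunct is false whenever $\delta_y$ is maximal.
        So the relation is closed under $\top$,
        and its sets $U$ are unrestricted or given by $y\in U\Rightarrow x\in U$.
        The vector $(0,1,2)$, with $s=s'=0$, refutes closure under $\bot$.
  \item For $r_2$, the second disjunct is false whenever $\delta_x$ is minimal.
        This gives closure under $\bot$ and the same sets $U$.
        The vector $(1,2,0)$, with $s=s'=0$, refutes closure under $\top$.
  \item For $r_3$, the vector $(0,2,2)$, with $s=0$ and $s'=1$, refutes both.
  \item For $r_4$, a vector $\one_U$ is excluded only if $s=0$, $y,z\in U$, and $x\notin U$.
        If $\delta^\top$ has this form, then $\delta$ is excluded too.
        The sets $U$ are closed under intersection, but for $s=0$ not under union.
  \item For $r_5$, a vector $\one_U$ is excluded only if $y\in U$ and every disjunct
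        true under $t$ has slack $0$ and its other variable outside $U$.
        Again, this gives closure under $\top$.
        The sets $U$ are closed under union,
        but not under intersection when both slacks are $0$.
\end{itemize}
The same calculation settles all rules with one \DC-atom on each side.

\begin{corollary}
  Let \F\ consist of the rule $x-y\le d\gets u-v\le c$, where $x\ne y$ and $u\ne v$,
  conjoined with facts stating that its variables are defined.

  Then, checking is in $\mathrm{P}$ if $u=y$, or $v=x$, or $(u,v)=(x,y)$ and $c\le d$.
  Otherwise, it is $\mathrm{coNP}$-complete.
\end{corollary}
\begin{proof}
  The first two cases are treated like $r_1$ and $r_2$.
  In the third, the rule always holds.
  Otherwise, some model gives the head slack $0$ and the body a slack $s'\ge1$,
  and $U=\{y,v\}$ contains neither $x$ nor $u$.
  The drop relation contains $(s'+1)\one_U$ but not $\one_U$, so (B) fails.
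\end{proof}

\section{Checking and computing founded models}\label{sec:tractable}

We first observe that the conditions carry over to all formulas of an \F-theory.
They pass to an instance $\varphi\sigma$, because
$\tuple{h,t}\models\varphi\sigma$ iff $\tuple{h\circ\sigma,t\circ\sigma}\models\varphi$.
A basic rule satisfies all of them, with both alternatives of (B) and (D).
Indeed, if its body is false under the model $t$, it imposes nothing on $h$.
Otherwise, it says that the head is true under $h$
if certain variables belong to $\dom{h}$.
For $h=t|_D$, this is a conjunction of definite Horn clauses about $D$,
and (A) and (C) follow.
Its drop relation is either unrestricted or of the form $\delta_y\le\delta_x+s$ with $s\ge0$,
and (B) and (D) follow.

\begin{proposition}\label{prop:suffice}
  If \F\ satisfies \textup{(A)} and \textup{(B)}, then unfounded sets suffice for \F.
\end{proposition}
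\begin{proof}
  Let $h$ be a witness against a model $t$ of an \F-theory $\Gamma$.
  If $\dom{h}\ne\dom{t}$, then $\dom{t}\setminus\dom{h}$ is removable by~(A).
  Otherwise, $h=t-\delta$ with $\delta\ge0$ and $\delta\ne0$.
  If $\delta$ is constant, then $I(t)$ is lowerable.
  If not, let $\one_U$ be $\delta^\top$ or $\delta^\bot$, according to~(B).
  The set $U$ is non-empty and $\one_U\le\delta$, so $t-\one_U$ is non-negative.
  On the variables of any formula of $\Gamma$,
  the vector $\one_U$ is either constant or the same flattening of the restriction of $\delta$.
  Hence, $\tuple{t-\one_U,t}\models\Gamma$.
\end{proof}

\begin{proposition}\label{prop:algorithm}
  If \F\ is bounded and satisfies \textup{(A)--(D)}, then checking is in $\mathrm{P}$.
\end{proposition}
\begin{proof}
  We verify that $t$ is a non-negative model of $\Gamma$ and search for an unfounded set.
  A family of subsets of a finite set $V$ that contains $V$ and is closed under intersection
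  is defined by definite Horn clauses:
  take $S\Rightarrow x$ whenever every member that includes $S$ contains $x$.
  For an instance of a member of \F, we find these clauses by enumeration.
  For a basic rule, we read them off as above.

  By (C), the sets $D$ with $\tuple{t|_D,t}\models\Gamma$ are defined by such clauses.
  There is a removable set iff forward chaining from $\emptyset$ fails to reach all of $\dom{t}$.

  Let $Z=\{x\in I(t)\mid t(x)=0\}$.
  The lowerable sets are the non-empty sets $U\subseteq I(t)$ that avoid $Z$ and satisfy
  $\tuple{t-\one_U,t}\models\Gamma$.
  If (D) holds with union,
  then the last condition is given by definite Horn clauses about $I(t)\setminus U$.
  In this case, there is a lowerable set iff forward chaining from $Z$
  fails to reach all of $I(t)$.
  If (D) holds with intersection, it is given by definite Horn clauses about $U$.
  Then, there is a lowerable set iff, for some $x\in I(t)$,
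  forward chaining from $\{x\}$ avoids $Z$.
\end{proof}

With Lemma~\ref{lem:least}, existence is in NP in this case.
It is NP-hard already for propositional normal programs.
This proves the first part of Theorem~\ref{thm:dichotomy}.

The algorithm needs little information about $t$, so it can be run inside a logic program.
To supply this information, we guess the truth values of \DC-atoms
much as in the head-only translation of~\cite{cabalar26}.
Size is measured here by the number of atom occurrences.

\begin{proposition}\label{prop:translation}
  Let \F\ be bounded and satisfy \textup{(A)--(D)}, and let $\Gamma$ be an \F-theory.

  Then, one can compute in polynomial time a head-only program $P$ of at most quadratic size
  such that restriction to the variables of $\Gamma$ is a bijection
  from the \clingodl-stable models of $P$ onto the founded models of $\Gamma$.
\end{proposition}
\begin{proof}
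  Let $o$ be a fresh integer variable.
  Let $\mathcal{D}$ contain each \DC-atom $x-y\le d$ of $\Gamma$,
  its tightening $x-y\le d-1$,
  and the atom $x\le o$ for each integer variable $x$ of $\Gamma$.
  We introduce fresh propositional variables $[x]$ for all integer variables, including $o$,
  and $[c]$ for all $c\in\mathcal{D}$.
  The program $P$ has choice rules for these and for the propositional variables of $\Gamma$,
  the fact $[o]$, the rules $o\le x\gets[x]$, and,
  for each $c\in\mathcal{D}$ with variables $x$ and $y$,
  \begin{align*}
    c\gets[c] \qquad
    \overline{c}\gets\neg[c],[x],[y] \qquad
    \bot\gets[c],\neg[x] \qquad
    \bot\gets[c],\neg[y]\,.
  \end{align*}
  In a \clingodl-stable model, $x$ is defined iff $[x]$ is chosen,
  and $c$ is true iff $[c]$ is chosen.
  No value lies below that of $o$, so the least solution gives $o$ the value $0$.

  Let $t$ be the restriction of such a model to the variables of $\Gamma$.
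  The choices determine $\dom{t}$ and the set $Z$.
  An atom $x-y\le d$ that is true under $t$ becomes false under $t-\one_U$
  iff $y\in U$, $x\notin U$, and its tightening is false under $t$.
  Thus, the choices also determine whether $t$ is a model,
  and which Horn clauses arise in Proposition~\ref{prop:algorithm}.
  For an instance of a member of \F, boundedly many choices are relevant, and we tabulate them.
  For a basic rule, both its violation and the presence of each of its clauses
  are expressed by a conjunction of literals over the choices.

  We add constraints that exclude violations.
  For each run of forward chaining, we add a copy of the start set and the Horn clauses
  over fresh atoms, guarded by these literals.
  Finally, we add constraints that reject if a run finds an unfounded set.
  There are at most linearly many runs, each of linear size,
  and their atoms are determined by the choices.
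  Now every \clingodl-stable model restricts to a founded model,
  and is determined by that restriction.

  Conversely, a founded model $t$ determines choices that pass all constraints.
  Extended by $o=0$, it solves the derived \DC-atoms.
  These include all \DC-atoms of $\Gamma$ true under $t$,
  so it is their least non-negative solution by Lemma~\ref{lem:least}.
\end{proof}

\section{Necessity of the conditions}\label{sec:hard}

We now construct \F-theories from failures of (A)--(D).
Each construction fixes a valuation $t$ and describes $h$ by its drops $\delta_x=t(x)-h(x)$.
For $x,y\in I(t)$ and $s\ge0$, we write
\begin{align}\label{eq:drop}
  \delta_x\le\delta_y+s \qquad\text{for the \DC-atom}\qquad y-x\le t(y)-t(x)+s\,.
\end{align}
This atom is true under $t$.
It is true under $h$ iff $x$ and $y$ are defined and their drops satisfy the inequality.
We write $\delta_x=\delta_y$ for two such atoms.

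\paragraph{Failure of (B) or (D).}
The difficulty in this case is that all drop relations and all atoms~\eqref{eq:drop}
accept constant vectors.
We cannot demand that two drops differ, let alone by how much.
We overcome this by finding an interval that can collapse to a point
but cannot shrink in any other way.

Let $W$ be a finite interval of integers and $R\subseteq\Z^r$.
A function $f\colon W^n\to\Z$ \emph{preserves} $R$ if applying it entrywise
to any $n$ tuples of $R\cap W^r$ gives a tuple of $R$.
Let $L_s=\{(a,b)\mid a\le b+s\}$.
A function that preserves $L_0$ and $L_1$ is monotone and satisfies
\begin{align}\label{eq:lipschitz}
  f(a+j\one)\le f(a)+j \qquad\text{for $j\ge0$ and $a,\ a+j\one\in W^n$}\,,
\end{align}
where $\one=(1,\dots,1)$.

\begin{lemma}\label{lem:rigid}
  Suppose that \textup{(B)} or \textup{(D)} fails for \F.

  Then, there are drop relations $R,R'$ of members of \F\ and an interval $W\supseteq\{0,1\}$
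  such that the following holds for $\R=\{R,R',L_0,L_1\}$.
  \begin{enumerate}
    \item Every $e\colon W\to\Z$ that preserves \R\ is constant or a translation.
    \item Every $f\colon W^3\to W$ that preserves \R\ and satisfies $f(v,v,v)=v$ for all $v\in W$
          agrees with a projection on $\{0,1\}^3$.
  \end{enumerate}
  If \textup{(B)} fails, then we can take $|W|\ge3$.
\end{lemma}
\begin{proof}
  Any $f$ as in the second claim restricts to a non-constant monotone Boolean function
  on $\{0,1\}^3$.
  Consider the minimal sets $S\subseteq\{1,2,3\}$ with $f(\one_S)=1$.
  If this function is not a projection, then
  \begin{itemize}
    \item[(i)] some minimal set $S$ has at least two elements, and we fix $i\in S$; or
    \item[(ii)] there are two distinct minimal sets $\{i\}$ and $\{j\}$.
  \end{itemize}
  Since drop relations contain all constant tuples,
  fixing arguments of $f$ to constants gives a function that still preserves $R$ and $R'$.

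  \emph{Suppose that \textup{(B)} fails.}
  Choose $\alpha\in R$ with $\alpha^\bot\notin R$, and $\beta\in R'$ with $\beta^\top\notin R'$.
  Neither vector is constant.
  Let $m\ge1$ be the larger of their spreads, and let $K=2m^2$.

  Consider a non-constant $e\colon[0,K]\to\Z$ that preserves \R.
  Its successive values differ by $0$ or $1$.
  Let $[a,b]$ be a maximal interval on which $e$ is constant, and assume that $b-a\ge m$.
  If $a>0$, shift $\alpha$ so that its minimum is $a-1$.
  Its larger entries then lie in $[a,b]$,
  so $e$ maps $\alpha$ to a shift of $\alpha^\bot$, which is impossible.
  If $b<K$, shift $\beta$ so that its maximum is $b+1$.
  Then, $e$ maps $\beta$ to a shift of $\beta^\top$, which is impossible too.
  One of these cases applies, because $e$ is not constant.
  Hence, $e$ increases at least once in any $m$ steps,
  and its image is an interval with at least $2m+1$ points.

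  Among all such maps, which include the identity, choose $e$ with a smallest image $W$.
  After adding a constant, we have $W\supseteq[-m,m]$.
  If $e'\colon W\to\Z$ is non-constant and preserves \R, then the same is true of $e'\circ e$.
  By minimality, $e'$ is injective.
  Its steps are thus all equal to $1$, which proves the first claim.

  For the second claim, we exclude (i) and (ii).
  In case~(i), let $u(v)$ be the value of $f$ with $v$ in position $i$,
  with $1$ in the other positions of $S$, and with $0$ elsewhere.
  Then, $u(0)=0$ and $u(1)=1$.
  For $2\le v\le m$, monotonicity and~\eqref{eq:lipschitz} give
  \begin{align*}
    1\le u(v)\le f\bigl(\one_{\{i\}}+(v-1)\one\bigr)\le f(\one_{\{i\}})+v-1=v-1\,.
  \end{align*}
  Shift $\alpha$ so that its minimum is $0$.
  Repeated application of $u$ turns it into $\alpha^\bot$, although $u$ preserves $R$.

  In case~(ii), let $u(v)$ be the value of $f$ with $v$ in position $i$ and $0$ elsewhere.
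  Again, $u(0)=0$ and $u(1)=1$.
  The vector $g=\one-\one_{\{i\}}$ has $f(g)=1$, because $g\ge\one_{\{j\}}$.
  For $-m\le v\le-1$, we get
  \begin{align*}
    0\ge u(v)\ge f(g+v\one)\ge f(g)+v=v+1\,.
  \end{align*}
  Shift $\beta$ so that its maximum is $1$.
  Repeated application of $u$ turns it into $\beta^\top$, although $u$ preserves $R'$.

  \emph{Suppose that \textup{(B)} holds and \textup{(D)} fails.}
  Choose $R$ whose 0/1-vectors are not closed under entrywise conjunction,
  and $R'$ whose 0/1-vectors are not closed under entrywise disjunction.
  Let $W=\{0,1\}$. The first claim is immediate.
  In case~(i), putting $v$ in position $i$, $v'$ in the other positions of $S$, and $0$ elsewhere
  gives $v\wedge v'$, which does not preserve $R$.
  In case~(ii), putting $v$, $v'$ in positions $i$, $j$ and $0$ elsewhere
  gives $v\vee v'$, which does not preserve $R'$.
\end{proof}

Fix \R\ and $W$ as in Lemma~\ref{lem:rigid}, and let $k=|W|-1$.
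A \emph{system} is a finite set of constraints over the integers with relations from \R.
The \emph{ruler} is the system with variables $z_v$ for $v\in W$ and the constraints
$Q(z_{v_1},\dots,z_{v_r})$ for all $Q\in\R$ and $(v_1,\dots,v_r)\in Q\cap W^r$.
A system is \emph{framed} if it contains the ruler and,
for each of its variables $y$, the constraints $z_{\min W}\le y\le z_{\max W}$.
By the first claim of Lemma~\ref{lem:rigid},
every solution of a framed system is constant or a shift of a \emph{standard} solution,
by which we mean one with $z_v=v$ for all $v\in W$.
Standard solutions take all their values in $W$.

\begin{lemma}\label{lem:realize}
  From a framed system, one can compute in polynomial time an \F-theory $\Gamma$
  and a non-negative model $t$ with $t(z_{\min W})=0$ such that the following holds.
  Every witness against $t$ has domain $\dom{t}$,
  and the drops of the witnesses, restricted to the variables of the system,
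  are exactly the standard solutions shifted to have minimum $0$.
\end{lemma}
\begin{proof}
  Let $t(z_{\min W})=0$, and let $t(y)=k$ for all other variables of the system.
  Constraints with $L_0$ or $L_1$ become facts of form~\eqref{eq:drop}.
  For a constraint $Q(y_1,\dots,y_r)$ with $Q=\Delta(\varphi,t_0)$,
  take a copy of $\varphi$ over fresh variables.
  On these, let $t$ be a shift of $t_0$ whose integer values are at least $k$.
  Add the facts $\delta_{x_i}=\delta_{y_i}$,
  where $x_1,\dots,x_r$ are the copies of the variables in $I(t_0)$.
  Finally, add the fact $\df{x}$ for every $x\in\dom{t}$.

  The valuations $h$ with $\tuple{h,t}\models\Gamma$ now have domain $\dom{t}$
  and correspond, through their drops, to the solutions of the system.
  If $h$ is non-negative and $h\le t$, then $z_{\min W}$ has drop $0$.
  Conversely, a solution with $z_{\min W}=0$ has values in $[0,k]$,
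  and so gives a non-negative $h\le t$.
  The only constant solution of this kind gives $h=t$.
\end{proof}

\paragraph{Failure of (A) or (C).}
Here, we express a propositional disjunction.
A \emph{fork} is an \F-theory with a non-negative model $t$
and two propositional variables $a,b\in\dom{t}$ such that
every witness against $t$ defines $a$ or $b$,
some witness defines $a$ but not $b$,
and some witness defines $b$ but not $a$.

\begin{lemma}\label{lem:fork}
  If \textup{(A)} or \textup{(C)} fails for \F, then there is a fork.
\end{lemma}
\begin{proof}
  Suppose that (A) fails.
  Then, there are $\varphi\in\F$, a model $t_0$, a set $D\subsetneq\dom{t_0}$,
  and a vector $\alpha$ such that
  \begin{align}\label{eq:coupled}
    \tuple{t_0|_D-\alpha,\,t_0}\models\varphi
    \qquad\text{and}\qquad
    \tuple{t_0|_D,\,t_0}\not\models\varphi\,.
  \end{align}
  Choose $\alpha$ of least spread $\ell$ for these $\varphi,t_0,D$.
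  By shift invariance, $\ell\ge1$,
  and we may assume that $\min\alpha=0$ and that all integer values of $t_0$ are at least $\ell$.
  Take two disjoint copies of $\varphi$ and $t_0$,
  writing $x'$ and $x''$ for the copies of $x$.
  Extend them to $t$ by making $a$ and $b$ true
  and giving fresh variables $y_0,\dots,y_{2\ell}$ the value $\ell$.
  Add the following facts and rules:
  \begin{align*}
    &\delta_{y_i}\le\delta_{y_{i+1}}\qquad\delta_{y_{i+1}}\le\delta_{y_i}+1
      &&\text{for }0\le i<2\ell\\
    &\delta_{y_{2\ell}}\le\delta_{y_0}+\ell\\
    &\df{x'}\qquad\df{x''}
      &&\text{for }x\in D\\
    &\delta_{x'}=\delta_{y_i}\qquad\delta_{x''}=\delta_{y_{\ell+i}}
      &&\text{for }x\in D\cap I(t_0)\text{ and }i=\alpha_x\\
    &a\gets\df{x'}\qquad b\gets\df{x''}
      &&\text{for }x\in\dom{t_0}\setminus D
  \end{align*}
  A witness that omits $a$ has domain $D$ on the first copy.
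  Its drops there have spread at least $\ell$, so $\delta_{y_\ell}\ge\delta_{y_0}+\ell$.
  Likewise, omitting $b$ implies $\delta_{y_{2\ell}}\ge\delta_{y_\ell}+\ell$.
  The second line rules out that both hold.
  To omit only $a$, take $\delta_{y_i}=\min(i,\ell)$,
  use $t_0|_D-\alpha$ on the first copy, and lower all integer values of the second by $\ell$.
  To omit only $b$, take $\delta_{y_i}=\max(i-\ell,0)$,
  keep the first copy unchanged, and use $t_0|_D-\alpha$ on the second.

  Now suppose that (A) holds and (C) fails.
  Take $\varphi\in\F$ with a non-negative model $t_0$ whose family in (C)
  contains $D_1$ and $D_2$ but not $D_1\cap D_2$.
  Extend $t_0$ by $a$ and $b$.
  Add to $\varphi$ the facts $\df{x}$ for $x\in D_1\cap D_2$,
  the rules $a\gets\df{x}$ for $x\in\dom{t_0}\setminus D_2$,
  and the rules $b\gets\df{x}$ for $x\in\dom{t_0}\setminus D_1$.
  A witness that omits $a$ and $b$ would have domain $D_1\cap D_2$, contrary to~(A).
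  The required witnesses are $t_0|_{D_1}$ extended by $a$, and $t_0|_{D_2}$ extended by $b$.
\end{proof}

\paragraph{Proofs of the main theorems.}
We use the saturation technique of Eiter and Gottlob~\cite{eiter95}.
Let $t$ be a non-negative valuation that makes $w$ true and has $t(o)=0$.
Its \emph{saturation rules} are $o+t(x)\le x\gets w$ for $x\in I(t)$,
and $p\gets w$ for propositional $p\in\dom{t}$.
If a theory contains them, then every witness against $t$ omits $w$.

\begin{proof}[Proof of Theorem~\ref{thm:unfounded}]
  One direction is Proposition~\ref{prop:suffice}.

  If (B) fails, apply Lemma~\ref{lem:realize} to the ruler, which is framed, with $|W|\ge3$.
  There is a witness, and every witness has full domain and some drop of at least $2$.
  So the model is not founded and has no unfounded set.

  If (A) fails, take $\varphi,t_0,D,\alpha$ as in~\eqref{eq:coupled}, normalized as there.
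  Extend $t_0$ to $t$ by $w$ and $o=0$.
  Add to $\varphi$ the facts $\df{x}$ for $x\in D\cup\{o\}$,
  the rules $w\gets\df{x}$ for $x\in\dom{t_0}\setminus D$, and the saturation rules.
  Then, $t_0|_D-\alpha$ extended by $o=0$ is a witness.
  Every witness omits $w$, and thus has domain $D\cup\{o\}$.
  So no set is lowerable, and by~\eqref{eq:coupled} none is removable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
  It remains to prove the second part.
  Checking is in coNP, since a witness is no larger than $t$.
  Existence is then in $\Sigma_2^p$ by Lemma~\ref{lem:least}.

  Let $\psi$ be a conjunction of clauses ``exactly one of $y_1,y_2,y_3$ is true'',
  and let $Y$ be a set of its variables.
  Deciding whether some assignment to $Y$ has no extension that satisfies $\psi$
  is $\Sigma_2^p$-hard, and it is coNP-hard for $Y=\emptyset$.
  This follows from the same statements for 3-CNF~\cite{stockmeyer76},
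  since every Boolean relation is definable by such clauses
  with existentially quantified auxiliary variables~\cite{schaefer78}.

  We introduce a propositional variable $q_y$ for each $y\in Y$.
  For a valuation $t$ that does not define these variables and for $J\subseteq Y$,
  let $t_J$ extend $t$ by the $q_y$ with $y\in J$.
  We construct in polynomial time an \F-theory $\Gamma$, containing the choice rules for all $q_y$,
  and a non-negative $t$ with $t(o)=0$ for some variable $o$,
  such that each $t_J$ is a model and
  \begin{align}\label{eq:goal}
    \text{$t_J$ is founded}\quad\text{iff}\quad
    \text{no solution of $\psi$ makes exactly $J$ true among $Y$.}
  \end{align}
  Note that the choice rules force every witness against $t_J$ to keep the $q_y$ with $y\in J$.

  \emph{Suppose that \textup{(B)} or \textup{(D)} fails.}
  We build a framed system that contains the variables $y$ of $\psi$,
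  with the constraints $z_0\le y\le z_1$.
  For each clause on $y_1,y_2,y_3$, we use the indicator construction of~\cite{jeavons99}.
  That is, we add a fresh variable $f_a$ for each $a\in W^3$,
  and the constantly many constraints which say that $a\mapsto f_a$ preserves \R.
  Using $L_0$, we also require
  \begin{align*}
    f_{(v,v,v)}=z_v\ \text{ for }v\in W,\qquad
    f_{(1,0,0)}=y_1,\qquad f_{(0,1,0)}=y_2,\qquad f_{(0,0,1)}=y_3\,.
  \end{align*}
  In a standard solution, $f$ is a projection on $\{0,1\}^3$ by Lemma~\ref{lem:rigid},
  so the clause holds.
  Conversely, each projection of $W^3$ preserves \R,
  so each of the three ways to satisfy the clause is available.
  Thus, the standard solutions restrict precisely to the solutions of $\psi$.

  Take the theory and the model $t$ of Lemma~\ref{lem:realize}, with $o=z_{\min W}$.
  For $y\in Y$, add the choice rule for $q_y$ and the basic rules
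  \begin{align*}
    \delta_{z_1}\le\delta_y\gets q_y \qquad\qquad \delta_y\le\delta_{z_0}\gets\neg q_y\,.
  \end{align*}
  The witnesses against $t_J$ correspond to the standard solutions
  with $y=1$ for $y\in J$ and $y=0$ for $y\in Y\setminus J$.
  This gives~\eqref{eq:goal}.

  \emph{Suppose that \textup{(A)} or \textup{(C)} fails.}
  For each variable $y\notin Y$ of $\psi$, take a disjoint copy of a fork,
  with distinguished variables $a_y$ and $b_y$.
  Let $t$ be the union of their models, extended by $w$ and $o=0$.
  Add the saturation rules of $t$ and the choice rules.
  Write $\neg\psi$ in disjunctive normal form, with at most five terms per clause.
  For each term, add a rule with head $w$ whose body is the term after the following replacement:
  $y$ and $\neg y$ become $q_y$ and $\neg q_y$ if $y\in Y$, and $a_y$ and $b_y$ otherwise.

  A witness against $t_J$ omits $w$ and defines $a_y$ or $b_y$ for each $y\notin Y$.
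  Make such a $y$ true iff $a_y$ is defined, and use $J$ on $Y$.
  No term is true under this assignment, since its rule would derive $w$.
  Conversely, take a solution of $\psi$ that agrees with $J$.
  In each fork, choose a witness that defines only $a_y$ or only $b_y$, according to the value of $y$.
  Together with $o=0$ and the $q_y$ for $y\in J$, these form a witness against $t_J$.
  This gives~\eqref{eq:goal} again.

  With $Y=\emptyset$, statement~\eqref{eq:goal} shows that checking is coNP-hard.
  For existence, we add the basic rules
  \begin{align*}
    &\bot\gets\neg(x-o\le t(x))\qquad\bot\gets\neg(o-x\le-t(x)) &&\text{for }x\in I(t),\\
    &\bot\gets\neg\df{x} &&\text{for }x\in\dom{t},
  \end{align*}
  and $\bot\gets\df{x}$ for all other variables of $\Gamma$ except the $q_y$.
  These rules do not affect the witnesses against any $t_J$.
  They force every founded model to be a shift of some $t_J$ by a constant $c\ge0$.
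  If $c>0$, then $t_J$ itself is a witness against the shifted model.
  Hence, there is a founded model iff some $t_J$ is founded, and existence is $\Sigma_2^p$-hard.
\end{proof}

Existence for head-only programs is in NP.
So Proposition~\ref{prop:translation} is best possible in the following sense.

\begin{corollary}
  Let \F\ be bounded, and assume that $\mathrm{NP}\ne\mathrm{coNP}$.

  Then, there is a polynomial-time translation of \F-theories into head-only programs
  that preserves the existence of founded models iff \F\ satisfies \textup{(A)--(D)}.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have determined which extensions of basic rules by formulas over difference constraints
allow founded models to be characterized by unfounded sets.
For bounded sets of formulas, two further closure conditions separate polynomial checking,
with a translation into \clingodl, from coNP-complete checking and $\Sigma_2^p$-complete existence.
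Tractable sets need not stay tractable when combined, as $r_1$ and $r_2$ show.
Nor does tractability require closure under pointwise minimum or maximum:
a drop relation of $r_4$ contains $(0,1,2)$ and $(0,2,1)$, but neither $(0,1,1)$ nor $(0,2,2)$.

Our proofs rely on shift invariance, which holds for the program syntax of~\cite{cabalar26}.
It fails when formulas may compare a variable with a constant,
or use general linear constraints.
The classification for those languages remains open.

\begin{thebibliography}{99}\small

\bibitem{alviano13}
M.~Alviano and W.~Faber.
The complexity boundary of answer set programming with generalized atoms under the FLP semantics.
In \emph{Proc.\ LPNMR}, 2013.

\bibitem{aziz13}
R.~A. Aziz, G.~Chu, and P.~J. Stuckey.
Stable model semantics for founded bounds.
\emph{Theory and Practice of Logic Programming} 13, 2013.

\bibitem{bodirsky10}
M.~Bodirsky and J.~K\'ara.
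The complexity of temporal constraint satisfaction problems.
\emph{Journal of the ACM} 57, 2010.

\bibitem{bodirsky18}
M.~Bodirsky, B.~Martin, and A.~Mottet.
Discrete temporal constraint satisfaction problems.
\emph{Journal of the ACM} 65, 2018.

\bibitem{cabalar26}
P.~Cabalar, J.~Fandinno, N.~R\"uhling, T.~Schaub, S.~Schellhorn, and P.~Wanko.
Bound-founded semantics for answer set programming with difference constraints: Preliminary report.
arXiv:2607.21201, 2026.

\bibitem{cabalar19}
P.~Cabalar, J.~Fandinno, T.~Schaub, and S.~Schellhorn.
Lower bound founded logic of here-and-there.
In \emph{Proc.\ JELIA}, 2019.

\bibitem{eiter95}
T.~Eiter and G.~Gottlob.
On the computational cost of disjunctive logic programming: Propositional case.
\emph{Annals of Mathematics and Artificial Intelligence} 15, 1995.

\bibitem{janhunen17}
T.~Janhunen, R.~Kaminski, M.~Ostrowski, S.~Schellhorn, P.~Wanko, and T.~Schaub.
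Clingo goes linear constraints over reals and integers.
\emph{Theory and Practice of Logic Programming} 17, 2017.

\bibitem{jeavons99}
P.~Jeavons, D.~Cohen, and M.~Gyssens.
How to determine the expressive power of constraints.
\emph{Constraints} 4, 1999.

\bibitem{kirousis03}
L.~M. Kirousis and P.~G. Kolaitis.
The complexity of minimal satisfiability problems.
\emph{Information and Computation} 187, 2003.

\bibitem{leone97}
N.~Leone, P.~Rullo, and F.~Scarcello.
Disjunctive stable models: Unfounded sets, fixpoint semantics, and computation.
\emph{Information and Computation} 135, 1997.

\bibitem{murota03}
K.~Murota.
\emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{nordh04}
G.~Nordh and P.~Jonsson.
An algebraic approach to the complexity of propositional circumscription.
In \emph{Proc.\ LICS}, 2004.

\bibitem{schaefer78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proc.\ STOC}, 1978.

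\bibitem{stockmeyer76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1976.

\bibitem{vangelder91}
A.~Van Gelder, K.~A. Ross, and J.~S. Schlipf.
The well-founded semantics for general logic programs.
\emph{Journal of the ACM} 38, 1991.

\end{thebibliography}

\end{document}
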